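\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}

\begin{document}

\begin{frontmatter}
\title{A Short Energy Proof of Fast Finite-Time Practical Tracking for an Observer-Based Helicopter Controller with a Sufficiently Fast Command Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the attitude tracking theorem of Wang, Li, Yu and He for a small unmanned helicopter. As in their work, the reference, its rate and the disturbance rate are bounded, and the pitch angle stays in its operating range. First, the Lyapunov function of the adaptive smooth disturbance observer (ASDO) is written as the sum of two Li\'enard energies. One scalar identity then replaces the matrix analysis and removes the condition on the observer gains. Next, the adaptive term of the controller is discarded because of its sign. Finally, the command filter is treated as a damped oscillator, so no differentiator theorem is needed. For all positive gains and every sufficiently small filter parameter, the error signals are fast finite-time bounded, and the tracking error reaches a neighborhood of the origin that tuning can make arbitrarily small. The control input is bounded exactly when the disturbance is. An example shows that the restriction on the filter parameter cannot be omitted.
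\end{abstract}
\end{frontmatter}

\section{Introduction}

The attitude of a small helicopter has to be controlled against disturbances that are not measured. A common remedy is to estimate them with an observer and cancel them in a backstepping law. Wang, Li, Yu and He \cite{source} combined an adaptive smooth disturbance observer (ASDO) with a fast finite-time command filter (FFTCF) for this purpose. Their main result, \cite[Theorem 2]{source}, asserts fast finite-time boundedness of the closed loop and convergence of the tracking error to a small neighborhood of the origin. It rests on their observer theorem, \cite[Theorem 1]{source}.

The observer descends from the super-twisting algorithm with linear terms, for which Moreno and Osorio found a Lyapunov function \cite{MO}. Adaptive gains were added in \cite{Lag}, and the smooth version appeared in \cite{smooth}. The analyses in \cite{source} and in the multivariable extension \cite{multi} lift the two error variables to three. They then estimate the eigenvalues of four matrices, under an inequality linking the gains. In \cite{Moreno}, a scalar factor is extracted from the dynamics instead, for a class in which one injection term determines the other.

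The controller follows command filtered backstepping \cite{Farrell} in its finite-time form \cite{YSZ}. The complete argument in \cite{source} uses seven lemmas. One of them is an accuracy theorem for the differentiator of \cite{WS}. It is applied to the virtual control, although this signal itself depends on the output of the differentiator.

We prove both theorems of \cite{source} from two elementary lemmas, whose proofs are included. The simplifications are the following.
\begin{enumerate}
\item[1)] The observer's Lyapunov function is the sum of the two classical energies of a Li\'enard equation. Its nominal derivative consists of two nonpositive terms. No matrices and no gain inequality are needed.
\item[2)] The adaptive parameter becomes nonnegative in finite time, after which it only adds damping. It can therefore be left out of the Lyapunov function.
\item[3)] A small multiple of the filter energy absorbs the filter error. This replaces the differentiator theorem and requires no prior bound on the virtual control.
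\end{enumerate}

The observer function itself is that of \cite{MO,source}. Li\'enard energies and their combinations are classical (see, e.g., \cite{Burton}), as are cross terms and composite functions for two time scales \cite{Khalil}. The contribution here is their use to shorten this proof.

Two points that are implicit in \cite{source} are made explicit below. The perturbation parameter of the filter must be sufficiently small, and the signals that cancel the disturbance can be bounded only if the disturbance is. The theorem is false without these provisos.

Section 2 states the problem and proves the lemmas. Section 3 proves the two theorems. Section 4, on which the proofs do not depend, gives examples that delimit the statement. Section 5 concludes.

Notations: We write $\sig(x)^a=|x|^a\operatorname{sgn}x$, and $\|\cdot\|$ is the Euclidean norm. The exponent $r\in(0,1)$ is a ratio of odd integers, so $x^r=\sig(x)^r$ and $x^{1+r}=|x|^{1+r}$. The letter $C$ denotes positive constants that may change from line to line and depend neither on time nor on the initial data.

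\section{Problem Formulation and Preliminaries}
\subsection{The helicopter dynamics}

The elevation channel in \cite{source} is
\begin{equation}\label{plant}
\dot x_1=x_2,\qquad \dot x_2=\bar u+d_1,\qquad
\bar u=\frac{L_a}{J_\alpha}\left(u_1\cos x_3-m_eg\cos x_1\right).
\end{equation}
Here $x_1$ is the elevation angle, $x_3$ the pitch angle, $u_1$ the input and $d_1$ the lumped disturbance. The constants $L_a,J_\alpha,m_e,g$ are positive. As in \cite{source}, the operating domain gives $\cos x_3\in[\sqrt2/2,1]$. Hence prescribing $\bar u$ is equivalent to prescribing $u_1$, and one is bounded if and only if the other is. The pitch channel has the same form, with $\bar u$ a constant multiple of its input, so it needs no separate treatment.

\begin{assumption}
The reference $x_{1d}$ is smooth and known, and $x_{1d}$ and $\dot x_{1d}$ are bounded.
\end{assumption}

\begin{assumption}
Along the motion, $|\dot d_1|\le\delta_1$ for an unknown constant $\delta_1\ge0$.
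\end{assumption}

Solutions are understood in the sense of Filippov, and uniqueness is not needed. All estimates are made on the maximal interval of existence, which they will show to be $[0,\infty)$.

Let $\rho$ be the norm of the initial data, including $d_1(0)$. The initial observer gain is counted as a design parameter. We call a signal $X$ \emph{fast finite-time bounded, with ultimate bound $X^*$}, if $X^*$ is independent of the initial data and
\[
|X(t)|\le(2+\rho)^C\quad(t\ge0),\qquad
|X(t)|\le X^*\quad\bigl(t\ge C\ln(2+\rho)\bigr).
\]
The case $X^*=0$ is exact convergence in finite time. In \cite{source} the property is expressed through the differential inequality \eqref{fast} below. We establish that inequality as well.

\subsection{Lemmas}

The first lemma is a standard comparison argument; compare \cite{YYSM,YSZ}.

\begin{lemma}\label{comparison}
Let $\lambda_1,\lambda_2>0$, $\lambda_3\ge0$ and $\gamma,\theta\in(0,1)$. Let $Z\ge0$ be continuous. Suppose that, wherever $Z>0$, it is locally absolutely continuous and satisfies almost everywhere
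\begin{equation}\label{fast}
\dot Z\le-\lambda_1Z-\lambda_2Z^\gamma+\lambda_3 .
\end{equation}
Put
\begin{equation}\label{level}
Z^*=\min\left\{\frac{\lambda_3}{(1-\theta)\lambda_1},
\left(\frac{\lambda_3}{(1-\theta)\lambda_2}\right)^{1/\gamma}\right\}.
\end{equation}

1) One has $Z\le\max\{Z(0),Z^*\}$ at all times, and $Z(t)\le Z^*$ for
\[
t\ge\frac{\ln\left(1+\lambda_1Z(0)^{1-\gamma}/\lambda_2\right)}{\theta\lambda_1(1-\gamma)} .
\]

2) If $Z(0)\le(2+\rho)^C$, then $Z$ is fast finite-time bounded with ultimate bound $Z^*$. This remains true if the last term of \eqref{fast} is a fast finite-time bounded signal with ultimate bound $\lambda_3$.
\end{lemma}

\begin{proof}
While $Z>Z^*$ we have $\dot Z\le-\theta(\lambda_1Z+\lambda_2Z^\gamma)$. Thus $Z$ decreases, and $Y=1+\lambda_1Z^{1-\gamma}/\lambda_2>1$ obeys $\dot Y\le-\theta\lambda_1(1-\gamma)Y$. This gives 1). For 2), apply 1) from time $0$ with the supremum of the signal, and again from the time after which the signal is at most $\lambda_3$.
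\end{proof}

The FFTCF with input $\alpha_r$ and parameter $\varepsilon_c>0$ is
\begin{equation}\label{filter}
\dot x_{1,c}=x_{2,c},\qquad
\varepsilon_c^2\dot x_{2,c}=-A(x_{1,c}-\alpha_r)-B(\varepsilon_cx_{2,c}),
\end{equation}
where $A(x)=a_0x+a_1\sig(x)^{\gamma_3}$ and $B(x)=b_0x+b_1\sig(x)^{\gamma_4}$ have positive coefficients and $\gamma_3,\gamma_4\in(0,1)$. Assumption 1 does not bound $\ddot x_{1d}$, so we allow the input to contain a part $n$ that is merely bounded.

\begin{lemma}\label{oscillator}
Let $\alpha_r=\bar\alpha+n$, with $\bar\alpha$ locally absolutely continuous and $|n|\le N$. Put $w=(x_{1,c}-\bar\alpha,\ \varepsilon_cx_{2,c})$. For each $\tau>0$ there are a $C^1$ function $W(w)$ and a constant $C_\tau$, depending only on $\tau,A,B$, such that $\|w\|^2\le W\le C_\tau(1+\|w\|^2)$ and
\begin{equation}\label{Wdot}
\varepsilon_c\dot W+(x_{1,c}-\alpha_r)^2\le
-\|w\|^2+\tau+C_\tau A(N)^2+C_\tau\varepsilon_c(1+\|w\|)|\dot{\bar\alpha}| .
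\end{equation}
\end{lemma}

\begin{proof}
The filter reads $\varepsilon_c\dot w_1=w_2-\varepsilon_c\dot{\bar\alpha}$ and $\varepsilon_c\dot w_2=-A(w_1-n)-B(w_2)$. Take its energy with a cross term,
\[
W=K\left(\int_0^{w_1}A(x)\,dx+\frac{w_2^2}{2}\right)+\frac5{a_0}w_1w_2 .
\]
If $n=0$ and $\dot{\bar\alpha}=0$, then
\begin{align*}
\varepsilon_c\dot W&=-Kw_2B(w_2)+\frac5{a_0}\left(w_2^2-w_1A(w_1)-w_1B(w_2)\right)\\
&\le-4w_1^2-\left(Kb_0-\frac5{a_0}\right)w_2^2+\left(\frac{5B(w_2)}{2a_0}\right)^2 .
\end{align*}
The last term is at most $\tau$ near $w_2=0$ and at most $Cw_2^2$ elsewhere. So for large $K$ the right side is at most $\tau-4\|w\|^2$, and $W$ has the stated bounds.

In general there are two more terms. One is $-\varepsilon_c\dot{\bar\alpha}\,\partial_1W$, where $|\partial_1W|\le C(1+\|w\|)$. The other is $(A(w_1)-A(w_1-n))\,\partial_2W$. Its first factor has modulus at most $2A(N)$ and its second is linear in $w$, so it is at most $\|w\|^2+CA(N)^2$. Adding $(w_1-n)^2\le2\|w\|^2+2A(N)^2/a_0^2$ gives \eqref{Wdot}.
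\end{proof}

\section{Main Results}

The observer and the controller below are those of \cite{source}, written in shorter notation.

\subsection{ASDO Design}

For $m>2$ and $k_1,\dots,k_4>0$, let
\[
f(y)=k_1\sig(y)^{1-1/m}+k_2y,\qquad h(y)=k_3\sig(y)^{1-2/m}+k_4y .
\]
With $s_d=x_2-\hat x_2$ and $y=Ls_d$, the ASDO \cite[(16)--(18), (20)]{source} becomes
\begin{equation}\label{observer}
\begin{gathered}
\dot{\hat x}_2=\bar u+\hat d_1,\qquad \hat d_1=f(y)+\varphi_d,\qquad \dot\varphi_d=Lh(y),\\
\dot L=\kappa\ \text{ if }|s_d|\ge\varepsilon_d,\qquad \dot L=0\ \text{ otherwise},
\end{gathered}
\end{equation}
where $\kappa,\varepsilon_d>0$ and $L(0)=L_0>0$. Every Filippov solution has $0\le\dot L\le\kappa$. Denote the errors by $\varphi=d_1-\varphi_d$ and $e=d_1-\hat d_1=\varphi-f(y)$.

\begin{theorem}\label{thm1}
Let Assumption 2 hold, let $m>2$, and let the gains in \eqref{observer} be arbitrary positive numbers. Then $L$ is bounded along every solution, and $s_d,\varphi,e$ are fast finite-time bounded. An ultimate bound of $e$ is
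\[
d^*=\sqrt2\min\left\{D,D^{\frac{m-1}{m-2}}\right\},\qquad
D=\frac{2\delta_1}{cL_0}\left(1+\frac{2\kappa}{cL_0^2}\right),
\]
where $c>0$ depends only on $m,k_1,\dots,k_4$. In particular, if $\dot d_1=0$, then $e$ vanishes after a finite time.
\end{theorem}

\begin{proof}
Since $\dot s_d=e$, the errors form the perturbed Li\'enard system
\[
\dot y=L\bigl(\varphi-f(y)\bigr)+\frac{\dot L}{L}y,\qquad \dot\varphi=-Lh(y)+\dot d_1 .
\]
Put $H(y)=\int_0^yh(x)\,dx$ and add the two energies of this system:
\[
E=\left(H+\tfrac12\varphi^2\right)+\left(H+\tfrac12e^2\right).
\]
For $y\ne0$ we have $\partial_yE=2h-f'e$ and $\partial_\varphi E=\varphi+e$. Hence
\begin{equation}\label{identity}
\dot E=-L\left(fh+f'e^2\right)+\frac{\dot L}{L}\left(2yh-yf'e\right)+(\varphi+e)\dot d_1 .
\end{equation}

Let $\chi=f(y)/y=k_1|y|^{-1/m}+k_2$. Comparing powers of $|y|$ gives
\[
H\le yh\le2H,\qquad \chi/2\le f'\le\chi,\qquad f^2+|y|^{2-2/m}\le CH .
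\]
The last inequality yields $E\le C(H+e^2/2)$ and $|y|^{1/m}\le CE^{1/(2m-2)}$. Therefore, for some $c>0$,
\[
fh+f'e^2\ge\chi\left(H+\tfrac12e^2\right)\ge4c\left(E+E^{1-\frac1{2m-2}}\right).
\]
Also $2yh-yf'e\le4H+|\varphi-e||e|\le4E$ and $|\varphi+e|\le2\sqrt E$. With $R=\sqrt E$ and $\nu=(m-2)/(m-1)$, identity \eqref{identity} thus gives
\[
\dot R\le-2cL(R+R^\nu)+2\frac{\dot L}{L}R+\delta_1 .
\]

To remove the middle term, take the nonincreasing weight $M=1+2\kappa/(cL^2)$. It satisfies $\dot M+2M\dot L/L=2\dot L/L\le cLM$. Since $M\ge1$, the function $Z=MR$ obeys
\begin{equation}\label{Zdot}
\dot Z\le-cL_0(Z+Z^\nu)+M(0)\delta_1 .
\end{equation}
At an instant with $y=0$ and $Z>0$ we have $\dot s_d=\varphi\ne0$, so such instants are isolated. Across them $Z$ is continuous with derivative bounded above, hence absolutely continuous.

Lemma \ref{comparison} with $\theta=1/2$ now gives the claims on $s_d,\varphi,e$, because $k_4L_0^2s_d^2+(\varphi^2+e^2)/2\le Z^2$. Finally, $k_4y^2\le Z^2$ is bounded, and $\dot L=0$ whenever $L>\sup|y|/\varepsilon_d$. So $L$ is bounded.
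\end{proof}

\begin{remark}
The function $E$ equals the quadratic form defined by \cite[(25)]{source}. There its derivative is split into two quadratic forms in three variables, and each is required to be definite. This produces the gain condition \cite[(19)]{source}. Identity \eqref{identity} shows that their sum always has the right sign.
\end{remark}

\subsection{Controller Design}

For the two labels $j=r,p$ and constants $\varepsilon_j,\sigma_j>0$, set
\[
S_j(x)=x\sqrt{\frac{x^2+\sigma_j^2+\varepsilon_j^2}{(x^2+\varepsilon_j^2)(x^2+\sigma_j^2)}},\qquad
\omega_j=\frac{\varepsilon_j\sigma_j}{\sqrt{\varepsilon_j^2+\sigma_j^2}},
\]
and let $\psi(x)=x^rS_r(x^{1+r})$. With $z_1=x_1-x_{1d}$, $z_2=x_2-x_{1,c}$ and $v_i=z_i-\xi_i$, the controller \cite[(40)--(45)]{source} is
\begin{equation}\label{controller}
\begin{aligned}
\dot\xi_1&=-\bar k_1\xi_1+\xi_2+(x_{1,c}-\alpha_r)-l_1\xi_1^r,\\
\dot\xi_2&=-\bar k_2\xi_2-\xi_1-l_2\xi_2^r,\\
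\alpha_r&=-\bar k_1z_1+\dot x_{1d}-s_1\psi(v_1),\\
\bar u&=-\bar k_2z_2-z_1+x_{2,c}-s_2v_2^r-\hat d_1-\hat pS_p(v_2),\\
\dot{\hat p}&=q\left(v_2S_p(v_2)-\mu\hat p-\eta\hat p^r\right),
\end{aligned}
\end{equation}
where $\bar k_i,l_i,s_i,q,\mu,\eta>0$ and $\xi_1(0)=\xi_2(0)=0$.

Two properties of these functions are needed. First,
\[
0\le1-S_j(x)^2=\frac{\varepsilon_j^2\sigma_j^2}{(x^2+\varepsilon_j^2)(x^2+\sigma_j^2)}\le\frac{\omega_j^2}{x^2+\omega_j^2},
\]
and $1-|S_j|\le1-S_j^2$, so
\begin{equation}\label{S}
|S_j|\le1,\qquad xS_j(x)\ge\max\{0,\ |x|-\omega_j/2\}.
\end{equation}
Second, $\psi'$ is bounded. Indeed, $S_r$ is smooth, $S_r(0)=0$, and $S_r'(x)=O(|x|^{-5})$ at infinity. Thus $\psi'(x)$ is $O(|x|^{2r})$ at zero and $O(|x|^{r-1})$ at infinity.

\subsection{Stability Analysis}

Put $n=0$ if $\ddot x_{1d}$ is bounded, and $n=\dot x_{1d}$ otherwise. In both cases $N=\sup|n|$ is finite and $\dot x_{1d}-n$ has a bounded derivative. By Young's inequality there is $\Lambda\ge1$, depending only on $r$ and the $s_i,l_i$, such that
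\begin{equation}\label{young}
2l_iv\xi^r\le s_iv^{1+r}+\Lambda l_i\xi^{1+r}\qquad(v,\xi\in\mathbb R,\ i=1,2).
\end{equation}

\begin{theorem}\label{thm2}
Consider \eqref{plant}, \eqref{filter}, \eqref{observer} and \eqref{controller} under Assumptions 1 and 2, with arbitrary positive gains and exponents as above. For each $\tau>0$ there is $\varepsilon^*>0$, independent of the initial data and of the disturbance, such that the following hold for $0<\varepsilon_c\le\varepsilon^*$.

1) Every solution exists for all $t\ge0$ and has bounded gain $L$. The signals
\[
x_i,\ x_{i,c},\ z_i,\ v_i,\ \xi_i\ (i=1,2),\quad \hat x_2,\ \alpha_r,\ \hat p,\quad d_1-\hat d_1,\ d_1-\varphi_d,\ d_1+\bar u
\]
are fast finite-time bounded. If $d_1$ has a fixed bound, so are $\hat d_1$, $\varphi_d$ and $u_1$. If $d_1$ is unbounded, these three signals are unbounded.

2) The tracking error $z_1$ has the ultimate bound $\sqrt{2Z^*}$, where $Z^*$ is given by \eqref{level} with any $\theta\in(0,1)$ and
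\begin{gather*}
\gamma=\frac{1+r}2,\qquad \lambda_1=\tfrac12\min\{\bar k_1,\bar k_2\},\qquad \lambda_2=\min\{s_1,s_2,l_1,l_2\},\\
\lambda_3=s_1\omega_r+\frac{(d^*)^2}{\bar k_2}+\frac{\Lambda}{\bar k_1}\left(2\tau+C_\tau A(N)^2\right).
\end{gather*}

3) This bound is made arbitrarily small by taking $\bar k_1,\bar k_2$ large. If $\ddot x_{1d}$ is bounded, the same is achieved for any fixed $\bar k_1,\bar k_2$ by taking $\omega_r$, $\tau$ and $1/L_0$ small. In both cases $\varepsilon_c$ is chosen last.
\end{theorem}

\begin{proof}
Substituting \eqref{controller} into \eqref{plant} gives
\begin{equation}\label{errors}
\begin{aligned}
\dot v_1&=-\bar k_1v_1+v_2-s_1\psi(v_1)+l_1\xi_1^r,\\
\dot v_2&=-\bar k_2v_2-v_1-s_2v_2^r+l_2\xi_2^r+e-\hat pS_p(v_2).
\end{aligned}
\end{equation}

\emph{Step 1: the adaptive term.} By \eqref{S}, the negative part $p_-=\max\{0,-\hat p\}$ satisfies $\dot p_-\le-q\mu p_--q\eta p_-^r$ wherever it is positive. By Lemma \ref{comparison} and Theorem \ref{thm1}, the signal $\Delta=|e|+p_-$ is fast finite-time bounded with ultimate bound $d^*$. Again by \eqref{S},
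\[
v_2\bigl(e-\hat pS_p(v_2)\bigr)\le|v_2|\Delta .
\]

\emph{Step 2: the tracking errors.} Let $U=\sum_{i=1}^2(v_i^2+\Lambda\xi_i^2)$. The products $v_1v_2$ and $\xi_1\xi_2$ cancel in $\dot U$. Moreover $v_1\psi(v_1)\ge v_1^{1+r}-\omega_r/2$ by \eqref{S}. Using \eqref{young}, we obtain
\begin{align*}
\dot U\le{}&-2\sum_i\bar k_i(v_i^2+\Lambda\xi_i^2)-\sum_i\left(s_iv_i^{1+r}+\Lambda l_i\xi_i^{1+r}\right)\\
&+s_1\omega_r+2|v_2|\Delta+2\Lambda\xi_1(x_{1,c}-\alpha_r).
\end{align*}
Complete the squares in the last two terms. Since $x\mapsto x^\gamma$ is subadditive on $[0,\infty)$ and $\Lambda\ge1$, this gives
\begin{equation}\label{Udot}
\dot U\le-2\lambda_1U-\lambda_2U^\gamma+s_1\omega_r+\frac{\Delta^2}{\bar k_2}+\frac{\Lambda}{\bar k_1}(x_{1,c}-\alpha_r)^2 .
\end{equation}

\emph{Step 3: the filter.} In this step $\varepsilon_c\le1$, and $C$ is independent of $\varepsilon_c$ and of the disturbance. Apply Lemma \ref{oscillator} with
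\[
\bar\alpha=\alpha_r-n=-\bar k_1(v_1+\xi_1)-s_1\psi(v_1)+(\dot x_{1d}-n).
\]
Since $\psi'$ is bounded and $x_{1,c}-\alpha_r=w_1-n$, the equations for $v_1$ and $\xi_1$ show that $|\dot{\bar\alpha}|\le C(1+\sqrt U+\|w\|)$. Define
\[
V=U+\frac{\Lambda}{\bar k_1}\varepsilon_cW .
\]
Both $V-U$ and $V^\gamma-U^\gamma$ are at most $C\varepsilon_c^\gamma(1+\|w\|^2)$. Adding $\Lambda/\bar k_1$ times \eqref{Wdot} to \eqref{Udot} cancels the filter error and leaves
\begin{align*}
\dot V+\lambda_1V+\lambda_2V^\gamma\le{}& s_1\omega_r+\frac{\Delta^2}{\bar k_2}+\frac{\Lambda}{\bar k_1}\left(2\tau+C_\tau A(N)^2\right)\\
&-\lambda_1U-\frac{\Lambda}{\bar k_1}\left(\tau+\|w\|^2\right)+C\varepsilon_c^\gamma\left(1+U+\|w\|^2\right).
\end{align*}
Choose $\varepsilon^*\le1$ with $C(\varepsilon^*)^\gamma\le\min\{\lambda_1,\Lambda\tau/\bar k_1,\Lambda/\bar k_1\}$. For $\varepsilon_c\le\varepsilon^*$ the second line is nonpositive. The right side of the first line is fast finite-time bounded with ultimate bound $\lambda_3$. In particular, once $\Delta\le d^*$,
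\begin{equation}\label{Vdot}
\dot V\le-\lambda_1V-\lambda_2V^{\frac{1+r}2}+\lambda_3 .
\end{equation}
By part 2) of Lemma \ref{comparison}, $V$ is fast finite-time bounded with ultimate bound $Z^*$. As $z_1^2\le2V$, this proves 2).

\emph{Step 4: the other signals.} The bound on $V$ covers $v_i$, $\xi_i$ and $w$. Lemma \ref{comparison} then covers $\hat p$, because
\[
\frac{d}{dt}|\hat p|\le-q\mu|\hat p|-q\eta|\hat p|^r+q|v_2| .
\]
By its definition, each signal listed in 1) has modulus at most
\[
C\left(1+\sqrt U+\|w\|/\varepsilon_c+|\hat p|+|s_d|+|\varphi|+|e|\right),
\]
so it is fast finite-time bounded. The claims on $\hat d_1,\varphi_d,u_1$ follow from the last three entries of the list. Since $L$ is bounded and $|d_1(t)|\le|d_1(0)|+\delta_1t$, no state escapes in finite time. This proves 1).

For 3), note that $d^*,\Lambda,C_\tau,N$ do not depend on $\bar k_1,\bar k_2$. Also $d^*\to0$ as $L_0\to\infty$, and $N=0$ when $\ddot x_{1d}$ is bounded.
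\end{proof}

\begin{remark}
The proof in \cite{source} also records how $\hat p$ reduces the effect of $d^*$. The theorem does not need this refinement, but it is easily recovered. Put $\tilde p=\hat p-d^*$. Once $|e|\le d^*$, \eqref{S} gives
\[
2v_2\bigl(e-\hat pS_p(v_2)\bigr)+\frac{d}{dt}\frac{\tilde p^2}{q}\le\omega_pd^*-2\tilde p\,(\mu\hat p+\eta\hat p^r).
\]
For $a\in\{1,r\}$, convexity of $|x|^{1+a}$ yields
\[
2\tilde p\,\hat p^a\ge\frac{2}{1+a}\left(|\hat p|^{1+a}-(d^*)^{1+a}\right)\ge\tfrac12|\tilde p|^{1+a}-4(d^*)^{1+a}.
\]
Use these bounds in place of Step 1. Then $V+\tilde p^2/q$ satisfies \eqref{Vdot} with the rates $\min\{\lambda_1,q\mu/2\}$ and $\min\{\lambda_2,\eta q^\gamma/2\}$, and with $(d^*)^2/\bar k_2$ replaced by $\omega_pd^*+4\mu(d^*)^2+4\eta(d^*)^{1+r}$. This has the form of \cite[(52)]{source}, apart from the filter term discussed in Section 4.3.
\end{remark}

\section{Analytical Examples}

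The first two cases show that the provisos in Theorem \ref{thm2} are necessary. The third concerns the one estimate from the proof in \cite{source} that has no counterpart here.

\subsection{Case I: An unbounded disturbance}

Assumption 2 admits $d_1=t$. By \eqref{plant}, every bounded input then gives $x_2\to\infty$. So no controller can bound both the state and the input under that assumption alone.

\subsection{Case II: A filter that is too slow for the gains}

Fix $\varepsilon_c$ and all other parameters except $\bar k_1$. We show that there are unbounded solutions when $\bar k_1$ is large. Take $x_{1d}=d_1=0$ and $\hat p(0)=0$, and start the observer without error, so that $\Delta\equiv0$. For $X=(\xi_1,\xi_2,x_{1,c},x_{2,c})$ and $v=(v_1,v_2)$, equations \eqref{filter}, \eqref{controller} and \eqref{errors} give
\[
\dot X=JX+O(1+\|v\|+\|X\|^a),\qquad
\frac{d}{dt}\|v\|^2\le-2\lambda_1\|v\|^2+C\|X\|^{2r},
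\]
where $a=\max\{r,\gamma_3,\gamma_4\}<1$. The eigenvalues of $J$ are the roots of
\[
(\zeta^2+\bar k_2\zeta+1)(\varepsilon_c^2\zeta^2+b_0\varepsilon_c\zeta+a_0)+a_0\bar k_1(\zeta+\bar k_2).
\]
As $\bar k_1\to\infty$, one root tends to $-\bar k_2$, and the others are asymptotic to the cube roots of $-a_0\bar k_1/\varepsilon_c^2$. So for large $\bar k_1$ two roots lie in the open left half-plane and two in the open right half-plane.

The plane $\xi_1=\xi_2=0$ is not invariant under $J$, so it contains a vector $X_0$ outside the stable subspace. Take a large multiple of a Lyapunov form for $-J$ on the unstable subspace, and subtract a Lyapunov form for $J$ on the stable subspace. After scaling, this gives a quadratic form $Q$ with $Q(X_0)>0$ and $\nabla Q\cdot JX\ge2\|X\|^2$. For large $K$, the function $P=Q(X)-K\|v\|^2$ then satisfies
\[
\dot P\ge\|X\|^2-C\ge c'P-C
\]
with $c'>0$. A solution that starts at $v=0$ and at a large multiple of $X_0$ is therefore unbounded.

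\subsection{Case III: The order of the filter error}

Lemma 3 of \cite{source} assigns to the filter error an order in $\varepsilon_c$ greater than two, and this order enters the residual in the proof given there. It is not part of the statement of the theorem, and it fails in general. For the admissible choice $A=B$ and the input $\alpha_r=t$, the function $x_{1,c}=t-\varepsilon_c$ solves \eqref{filter} with error exactly $\varepsilon_c$. Theorem \ref{thm2} therefore uses a tolerance $\tau$ and claims no such order.

\section{Conclusion}

The observer and tracking theorems of \cite{source} have been derived from a Li\'enard energy identity, an oscillator estimate and a scalar comparison. Under Assumptions 1 and 2, the argument covers all positive gains and all initial data, provided that the filter parameter is sufficiently small. It also shows that the adaptive observer gain stays bounded, and that the input is bounded whenever the disturbance is.

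\end{document}
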